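# HARDNESS OF INTERIOR-POINT PATHS FOR STRICTLY COPOSITIVE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac showed that the central path equations of a strictly copositive linear complementarity problem are solvable for every value of the barrier parameter. They called the set of solutions the interior band. We prove that this band can carry out any polynomial-space computation, even when the matrix is symmetric. For symmetric strictly copositive problems with rational data written in binary, this has three consequences. It is PSPACE-hard to decide whether the band has a continuous selection. It is PSPACE-hard to approximate the limit of the selection, even when the selection is unique, analytic, and made of nondegenerate local minimizers of the barrier function. Finally, even when the band is single-valued and the problem has exactly one solution, finding that solution is at least as hard as the promise version of Unique End of Potential Line. If symmetry is relaxed in one row and column, PSPACE-hardness extends to following any continuous curve in a prescribed wide neighborhood of the band.

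**Key words.** linear complementarity problems, central path, interior band, strictly copositive matrices, nonconvex quadratic programming, PSPACE-hardness

**AMS subject classifications.** 90C33, 90C51, 90C20, 68Q17

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge 0,\qquad f(x)=Mx+q\ge 0,\qquad x^Tf(x)=0.$$

Interior-point methods approach it through the sets

$$\mathcal U(\varepsilon)=\{x>0:\ x_if_i(x)=\varepsilon,\ i=1,\dots,n\},\qquad \varepsilon>0.\tag{1}$$

Following Zhao and Isac [19], we call the graph of $\mathcal U$ the *interior band*. An *interior-point path* is a continuous selection $x(\varepsilon)\in\mathcal U(\varepsilon)$ defined on $(0,\infty)$. It is the *central path* if, in addition, every $\mathcal U(\varepsilon)$ is a singleton.

For strictly feasible monotone LCPs, the central path exists and can be followed in polynomial time. This extends to $P_*(\kappa)$-matrices with bounded $\kappa$ [16]; see [7, 17] for recent improvements. Existence has been established much more widely. Kojima, Megiddo, and Noma [15] and Gowda and Tawhid [13] treated $P_0$-functions under properness conditions. Zhao and Isac went beyond $P_0$. They showed, for example, that if $M$ is strictly copositive, strictly semimonotone, or exceptionally regular, then every $\mathcal U(\varepsilon)$ is nonempty and these sets are uniformly bounded for bounded $\varepsilon$ [19, Corollary 4.9].

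Such results aim to extend path following to nonmonotone problems. Whether they can do so depends on three questions.

(a) *Can one recognize when the band contains an interior-point path?*

(b) *If it contains a smooth path, can one compute where that path ends?*

(c) *If the whole band is a central path, is the problem easy to solve?*

We show that all three tasks are hard for rational, symmetric, strictly copositive matrices. These matrices belong to each of the three classes just named. For them, the LCP is the Karush–Kuhn–Tucker (KKT) system of a coercive quadratic program on $R^n_+$, and (1) describes the critical points of its logarithmic barrier function [11].

Tasks (a) and (b) are PSPACE-hard (Theorem 4.2). Task (c) is at least as hard as the promise version of Unique End of Potential Line [9], even when the LCP has only one solution (Theorem 4.3). A symmetric $P_0$-matrix is positive semidefinite. Among symmetric matrices, therefore, passing from $P_0$ to semimonotone takes path following from polynomial time to PSPACE-hardness.

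The closest earlier result on (b) is due to Goldberg, Papadimitriou, and Savani [12]. They proved PSPACE-completeness for the endpoints of the linear homotopy for Brouwer functions and of several equilibrium algorithms for games, including the Lemke–Howson algorithm. Related theorems for simplex pivoting rules appear in [2, 10]. Our path is defined by the logarithmic barrier, has no turning point, and consists of local minimizers.

Allamigeon et al. [3] constructed exponentially curved central paths for linear programs, although the underlying problems remain polynomially solvable. Fearnley et al. [8] proved that finding a KKT point of a quadratic program is CLS-complete. That theorem does not give uniqueness of the KKT point or information about the band. To our knowledge, none of the three hardness results above was previously known.

The proof uses two known ideas. From [8] we take the representation of a piecewise linear gate by two variables, with geometrically decreasing weights, so that the KKT conditions perform backpropagation. From Bennett [4] we take the recursion of computing, copying, and undoing a computation. It was applied to verifiable lines in [1, 5], and related constructions appear in [9, 14].

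We add two ingredients. The first is a symmetric lifting that cancels almost all of the logarithmic barrier and turns $\varepsilon$ into a linear parameter. The second is a piecewise quadratic energy with a local minimizer that performs Bennett's recursion continuously. When intermediate results can be verified, the resulting barrier function has no other critical points.

Section 2 collects definitions and elementary facts. Section 3 embeds circuits in the band. Section 4 constructs the required circuit and proves the hardness theorems. Section 5 discusses their scope.

*Notation.* We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$, $\|\cdot\|$ for the Euclidean norm, and $[x]_+$ for the positive part. Scalar operations act on vectors componentwise. All input numbers are rational and written in binary. A constant is *effective* for given data if it can be taken to be $2^{\pi(\text{size of the data})}$, where $\pi$ is a fixed polynomial.

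## 2. Preliminaries

A matrix $A$ is *strictly copositive* if $v^TAv>0$ whenever $0\ne v\ge0$.

**LEMMA 2.1.** *Let $A$ be strictly copositive. There is a constant $C_1$, effective for $(A,b)$, with the following property. If $v\ge0$, $\beta\ge0$, and $\min\{v_i,(Av+b)_i\}\le\beta$ for all $i$, then $\|v\|\le C_1(1+\beta)$.*

*Proof.* The minimum of $v^TAv$ on the standard simplex is a positive rational number of polynomial size [18]. Hence $v^TAv\ge\kappa\|v\|^2$ on the orthant, with $1/\kappa$ effective. Obtain $v'$ from $v$ by replacing the components that are at most $\beta$ by zero. If $A$ has order $n$, then

$$\kappa\|v'\|^2\le v'^T(Av+b)-v'^T\big(A(v-v')+b\big)\le\|v'\|\big(\sqrt n\,\beta(1+\|A\|)+\|b\|\big).$$

Since $\|v-v'\|\le\sqrt n\,\beta$, the claim follows. $\square$

For symmetric $M$, put

$$\Theta(x)=\tfrac12x^TMx+q^Tx,\qquad \Theta_\varepsilon(x)=\Theta(x)-\varepsilon\sum_i\log x_i.$$

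Then $\mathcal U(\varepsilon)$ is the set of critical points of $\Theta_\varepsilon$. We call such a point *stable* if the Hessian $M+\varepsilon X^{-2}$ is positive definite.

**LEMMA 2.2.** *Let $M$ be symmetric and strictly copositive.*

(i) *Let $\Gamma$ be an open and closed subset of the band that consists of stable points and contains all points of the band with sufficiently large $\varepsilon$. Then $\Gamma$ is the graph of an analytic interior-point path. There is no other interior-point path, and this one converges to a solution of the LCP as $\varepsilon\to0$.*

(ii) *Every strict local minimizer of $\Theta$ on $R^n_+$ is a limit of points of $\mathcal U(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* (i) The sublevel sets of $\Theta_\varepsilon$ are compact subsets of the open orthant. For large $\varepsilon$, all critical points are stable, so every trajectory of the negative gradient flow converges to one of them. Their basins are disjoint open sets covering a connected set. Thus $\mathcal U(\varepsilon)$ is a singleton for large $\varepsilon$.

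On the band, $x^TMx+q^Tx=n\varepsilon$. Hence $x$ is bounded when $\varepsilon$ is bounded, and the projection $\Gamma\to(0,\infty)$ is proper. By the implicit function theorem it is a local homeomorphism with analytic local inverses. It is therefore a covering, and it has one sheet.

Any interior-point path meets $\Gamma$, and so lies in $\Gamma$ by connectedness. Finally, $\Gamma$ is a connected component of a semialgebraic set, so the path is semialgebraic. Being bounded near zero, it has a limit [6], and this limit solves the LCP.

(ii) This is the classical barrier argument [11]. Take a small closed ball about the minimizer $x^*$. For some $\alpha>0$, we have $\Theta\ge\Theta(x^*)+2\alpha$ on the nonnegative part of its boundary. Some positive point of the ball has $\Theta\le\Theta(x^*)+\alpha$. The function $-\sum_i\log x_i$ is bounded below on the positive part of the ball. For small $\varepsilon$, the minimum of $\Theta_\varepsilon$ over that part is therefore attained in its interior. $\square$

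We next describe the objects to be embedded in the band.

**DEFINITION 2.1.** A *clocked circuit* has as inputs *registers* $r\in R^p_+$ and a *time* $\tau\in[0,L]$, where $L$ is a positive integer. It has gates $y_j=[\ell_j]_+$, $j=1,\dots,N$. A *wire* is a rational affine function of $\tau$ and the gates.

Each register $r_i$ has its own *reading gate* $j(i)$, for which $\ell_{j(i)}=g_i-r_i$ and $g_i$ is a wire involving only earlier gates. For every other gate, $\ell_j$ is itself a wire involving only earlier gates. We require that $g_i\le-1$ at $\tau=0$ for all $i$ and all $r\ge0$.

The circuit has distinguished wires $c=(c_1,\dots,c_p)$ and $P$. Its *energy* is

$$\Phi=\tfrac12\|r-c\|^2+P.$$

Minima and maxima are implemented as $\min\{a,b\}=a-[a-b]_+$ and $\max\{a,b\}=b+[a-b]_+$. Throughout the paper, $\eta=1/100$.

**DEFINITION 2.2.** At a point $(r,\tau)$, choose slopes $\theta_j\in[0,1]$ with $\theta_j=1$ if $\ell_j>\eta$ and $\theta_j=0$ if $\ell_j<-\eta$. Differentiate $\Phi$ with respect to $r$ by the chain rule, using $dy_j=\theta_j\,d\ell_j$. Any vector $G$ obtained in this way is a *gradient* at $(r,\tau)$.

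The point $r$ is *stationary at time $\tau$* if some gradient satisfies $|\min\{r_i,G_i\}|\le\eta$ for all $i$.

Register $i$ is *shielded* if $g_i-r_i\le-1/2$, and *pinned* if every gradient has $G_i\ge1/2$. The point is *regular* if each register is shielded or pinned.

## 3. Clocked circuits and the interior band

We first replace a circuit by a parametric LCP. Given $(A,b,d)$, $t\ge0$, and $\zeta>0$, call $v$ a *$\zeta$-solution at $t$* if

$$v\ge0,\qquad m:=Av+b+td\ge0,\qquad \min\{v_i,m_i\}\le\zeta(1+t)\quad\text{for all }i.\tag{2}$$

**THEOREM 3.1.** *From a clocked circuit one can compute, in polynomial time, a symmetric strictly copositive matrix $A$, vectors $b$ and $d\ge0$, and a number $\zeta\in(0,1)$. The registers $r$ are among the components of $v$, and every $\zeta$-solution at $t$ has the following properties.*

(i) *If $t\le L$, then $r$ is stationary at time $L-t$.*

(ii) *Suppose that $t\ge L$, or that $t<L$ and $r$ is regular at time $L-t$. Then there is an index set $J$ such that $m_J>0$ and the principal submatrix of $A$ outside $J$ is positive definite. If also $v>0$, then*

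$$A+\mathrm{diag}(m_i/v_i)\succeq\zeta I.\tag{3}$$

*Proof.* Let $v=(r,s,y,z)\in R^p\times R\times R^N\times R^N$. Regard $y$ as an independent variable, and substitute $s$ for $\tau$ in all wires. Put $w_j=W^{N+1-j}$ for $0\le j\le N$, and define

$$Q(v)=\Phi(r,s,y)+\frac{w_0}2(s-L)^2+\sum_{j=1}^Nw_j\Big(\frac12(y_j-z_j-\ell_j)^2+y_jz_j\Big).\tag{4}$$

Write $\nabla Q(v)=Av+b$. Let $d$ equal $w_0$ in the component $s$, $\nu=\eta/(2L)$ in each register, and zero elsewhere.

In what follows, $C$ and the constants in $O(\cdot)$ are effective for the circuit and independent of $W$. We take $W$ large compared with these constants. We then choose a number $t_1\ge L$, and finally $\zeta$.

*Step 1: strict copositivity.* Every term in the homogeneous quadratic part of (4) is nonnegative on the orthant. Suppose that all of them vanish. Then $s=0$. If $y_1=\dots=y_{j-1}=0$, the linear part of $\ell_j$ is zero or $-r_i$. Thus $y_j-z_j\le0$ and $y_jz_j=0$, which gives $y_j=0$. Hence $y=0$. The first term now gives $r=0$, and the gate terms give $z=0$.

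*Step 2: principal submatrices.* Call $J$ *admissible* if, for each $i$, it contains the index of $r_i$ or that of $y_{j(i)}$. Let $\dot v$ be a direction that vanishes on such a set, and let dots also denote the induced changes of affine functions. Gate $j$ contributes

$$w_j\big((\dot y_j-\dot\ell_j)^2+(\dot z_j+\dot\ell_j)^2-\dot\ell_j^{\,2}\big)\tag{5}$$

to $\dot v^TA\dot v$.

Let $F$ be the set of reading gates whose registers are outside $J$. For $j\in F$ we have $\dot y_j=0$, so (5) equals $w_j(\dot z_j+\dot\ell_j)^2$. For $j\notin F$, the expression (5) is at least $w_j\big((\dot y_j^2+\dot z_j^2)/2-3\dot\ell_j^{\,2}\big)$, and

$$\dot\ell_j^{\,2}\le C\Big(\dot s^2+\sum_{k<j}\dot y_k^2\Big).$$

Since $w_j\le w_k/W$ for $k<j$, the negative terms are absorbed by earlier positive ones. We obtain

$$\dot v^TA\dot v\ge\frac14\Big(\dot s^2+\sum_{j\notin F}(\dot y_j^2+\dot z_j^2)\Big)+\|\dot r-\dot c\|^2+\sum_{j\in F}(\dot z_j+\dot\ell_j)^2.$$

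If the right-hand side vanishes, then $\dot s$ and $\dot y$ vanish, then $\dot r$, and then $\dot z$. So the submatrix outside $J$ is positive definite.

By the usual determinant bound, its least eigenvalue is at least some $\lambda>0$, with $1/\lambda$ effective for $A$ and independent of $J$. Completing the square shows that, for a nonnegative diagonal matrix $D$,

$$A+D\succeq\frac\lambda2I\quad\text{if}\quad D_{ii}\ge\lambda+\|A\|+\frac{2\|A\|^2}{\lambda}\quad\text{for all }i\in J.\tag{6}$$

*Step 3: large $t$.* By Lemma 2.1, the register components of $m$ are at least $\nu t-C_2(1+\zeta(1+t))$, where $C_2\ge1$ is effective for $(A,b)$. Set $t_1=L+4(1+C_2/\nu)$ and require $\zeta\le\nu/(4C_2)$.

For $t\ge t_1$, these components are at least $\nu(1+t)/2$. By (2), the corresponding ratios $m_i/v_i$ are at least $\nu/(2\zeta)$. Take $J$ to be the set of registers. For sufficiently small $\zeta$, assertion (ii) follows from (6).

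*Step 4: evaluation of the circuit.* Now let $t\le t_1$. Put $\beta=\zeta(1+t_1)$ and require $\beta\le W^{-N-2}$. Define

$$h_j=w_j(\ell_j-y_j+z_j),\qquad \varphi_j=\frac{\partial\Phi}{\partial y_j}+\sum_{k>j}h_k\frac{\partial\ell_k}{\partial y_j},\tag{7}$$

and define $\varphi_0$ in the same way with $s$ in place of $y_j$. The components of $m$ are

$$m_{z_j}=w_j(z_j+\ell_j),\qquad m_{y_j}=w_j(y_j-\ell_j)+\varphi_j,$$
$$m_s=w_0(s-L+t)+\varphi_0,\qquad m_{r_i}=r_i-c_i-h_{j(i)}+\nu t.$$

For $w\ge1$, condition (2) implies $|v_i-[v_i-m_i/w]_+|\le\beta$. Hence, up to errors of at most $\beta$,

$$z_j=[-\ell_j]_+,\qquad y_j=[\ell_j-\varphi_j/w_j]_+,\qquad s=[L-t-\varphi_0/w_0]_+.\tag{8}$$

It follows that

$$|h_j-\theta_j\varphi_j|\le2/W,\tag{9}$$

where $\theta_j\in[0,1]$ is the secant slope of $[\cdot]_+$ between $\ell_j$ and $\ell_j-\varphi_j/w_j$. If these two numbers coincide, we use the left derivative.

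We need a bound that is independent of $W$. Let $\Lambda=1+\|r\|+s+\|y\|$. Backward induction in (7) and (9) gives $|\varphi_j|,|h_j|\le C\Lambda$. A nonnegative register can only lower the argument of its reading gate. Forward induction in (8) therefore gives $s,y_j\le C+C\Lambda/W$.

If $\theta_{j(i)}>0$, then $r_i\le g_i+C\Lambda/W$. If $\theta_{j(i)}=0$, then $m_{r_i}\ge r_i-c_i-2/W$, and so $r_i\le|c_i|+1$. Altogether $\Lambda\le C+C\Lambda/W$, which yields $\Lambda=O(1)$.

Put $\tau=[L-t]_+$. Another forward induction shows that $s$, $y_j$, and $\ell_j$ are within $O(1/W)$ of their exact circuit values at $(r,\tau)$. The slopes $\theta_j$ are therefore allowed in Definition 2.2. Apart from errors $O(1/W)$, relations (7) and (9) are the chain rule, evaluated backward, for the gradient $G$ with these slopes. Consequently

$$m_r=G+\nu te+O(1/W).\tag{10}$$

For $t\le L$ we have $\nu t\le\eta/2$. Thus (2) and (10) prove (i).

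*Step 5: regular points.* If $L\le t\le t_1$, then $\tau=0$ and all registers are shielded. Under the hypothesis of (ii), the point is therefore regular for every $t\le t_1$.

Put the pinned registers into $J$, together with $y_{j(i)}$ for every shielded register $i$. This set is admissible. For a pinned register, (10) gives $m_{r_i}\ge1/4$. For a shielded one, $m_{y_{j(i)}}\ge W/4-C\ge1/4$. Hence $m_i/v_i\ge1/(4\beta)$ on $J$, and (6) proves (ii) for sufficiently small $\zeta$.

All the requirements on $W$, $t_1$, and $\zeta$ can be met by numbers of polynomial length. $\square$

In (2), the complementarity error is very small while the parameter $t$ is of order one. The band has only one parameter, $\varepsilon$, to supply both quantities. We separate them by using the identity

$$\min_{u>0}\,(u\ell-\varepsilon\log u)=\varepsilon\log\ell+\varepsilon-\varepsilon\log\varepsilon\qquad(\ell>0).$$

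With $\ell=1+R^2v_i$ and $R$ large, this cancels the barrier term of $v_i$, up to a constant, except very near $v_i=0$.

**THEOREM 3.2.** *Let $A$ be symmetric and strictly copositive, let $d\ge0$, and let $\zeta\in(0,1)$. One can compute in polynomial time a number $R$ for which*

$$M=\begin{pmatrix}A/R&R^2I&d/R\\R^2I&I&0\\d^T/R&0&1\end{pmatrix},\qquad q=\begin{pmatrix}b/R\\e\\1\end{pmatrix}\tag{11}$$

*have the following properties. The matrix $M$ is symmetric and strictly copositive. If $\varepsilon=E(E+1)$ with $E>0$, and $x=(v,u,t)\in\mathcal U(\varepsilon)$, then*

(i) *$t\le E\le2t+1$;*

(ii) *$v$ is a $\zeta$-solution at $t$;*

(iii) *$x$ is stable whenever* (3) *holds.*

*The solutions of the LCP are the vectors $(v,0,0)$ for which $v$ solves the LCP with data $(A,b)$.*

*Proof.* The diagonal blocks of $M$ are strictly copositive, and the other blocks are nonnegative. This proves the first assertion. The last two blocks of $f(x)$ are positive for $x\ge0$, which proves the last assertion.

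With $m=Av+b+td$, the equations of the band are

$$v_i(m_i/R+R^2u_i)=\varepsilon,\qquad u_i(u_i+1+R^2v_i)=\varepsilon,\qquad t(t+1+d^Tv/R)=\varepsilon.$$

They give $u_i\le E$, $t\le E$, and $R^2u_iv_i\le\varepsilon$. Subtracting the second equation from the first gives

$$v_im_i=Ru_i(1+u_i).\tag{12}$$

Thus $m>0$ and $v_i^2m_i\le(1+E)^3/R$, so

$$\min\{v_i,m_i\}\le R^{-1/3}(1+E).\tag{13}$$

For $R\ge1$, Lemma 2.1 now gives $\|v\|\le2C_1(1+E)$. Choose

$$R>\max\{4C_1\|d\|,\ (2/\zeta)^3,\ \|d\|^2/\zeta\}.$$

Since $(E-t)(E+t+1)=t\,d^Tv/R$, we have $E-t\le d^Tv/R\le(1+E)/2$. This proves (i), and (ii) follows from (13).

For (iii), eliminate the positive diagonal block belonging to $(u,t)$ from $M+\varepsilon X^{-2}$. By $R^2u_iv_i\le\varepsilon$ and the first equation of the band,

$$\frac\varepsilon{v_i^2}-\frac{R^4}{1+\varepsilon/u_i^2}\ \ge\ \frac\varepsilon{v_i^2}-\frac{R^2u_i}{v_i}=\frac{m_i}{Rv_i}.$$

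Hence $R$ times the Schur complement dominates $A+\mathrm{diag}(m_i/v_i)-dd^T/R$. This matrix is positive definite under (3). $\square$

## 4. Computation along the interior band

### 4.1. A circuit for long computations

**DEFINITION 4.1.** A *computation* consists of a Boolean circuit $S:\{0,1\}^l\to\{0,1\}^l$, an initial state $\omega_0$, and Boolean circuits $V_1,\dots,V_K$. Put $\omega_{i+1}=S(\omega_i)$. We require that

$$V_k(\omega_i,\omega_{i+2^{k-1}})=1\qquad\text{for }0\le i\le2^K-2^k.$$

The computation is *verified* if, for these $k$ and $i$, the equality $V_k(\omega_i,a)=1$ holds only for $a=\omega_{i+2^{k-1}}$. We write $T=2^K-1$.

The choice $V_k\equiv1$ is always allowed, although it does not give a verified computation. Our main theorem is the following.

**THEOREM 4.1.** *From a computation one can construct, in polynomial time, an LCP with a symmetric strictly copositive matrix and the following properties.*

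(i) *It has exactly one interior-point path. The path is analytic and consists of stable points, and its graph is a connected component of the band.*

(ii) *The path converges to a solution $x^*$ that is a strict local minimizer of $\Theta$ on $R^n_+$. The first $l$ components of $x^*$ differ from those of $2\omega_T$ by at most $1/100$.*

(iii) *If the computation is verified, the path is the central path and $x^*$ is the only solution of the LCP.*

We construct the circuit and establish two lemmas before proving the theorem.

Extend Boolean circuits to inputs in $[0,1]$ by using $\min$, $\max$, and $1-x$. Define

$$\rho(x)=[x]_+-[x-1]_+,\qquad Z(\tau)=9\big(\rho(\tau)-\rho(\tau-6)+\rho(\tau-8)\big).$$

For $a,a'\in[0,1]^l$, define

$$\mathrm{mix}(a,a';\lambda)=a+[a'-a-\mu e]_+-[a-a'-\mu e]_+,\qquad\mu=[1-\lambda]_+.$$

This vector lies componentwise between $a$ and $a'$. It equals $a$ for $\lambda\le0$ and $a'$ for $\lambda\ge1$. For $\lambda\le-1$, all gates involving $a'$ have arguments at most $-1$.

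Take $L=9$. The registers form blocks $r^1,\dots,r^K\in R^l_+$, one for each *level*. Starting with $a^K=\omega_0$ and $\tau_K=\tau$, define for $k=K,\dots,1$

$$\begin{aligned}
g^k&=2\rho(\tau_k-2)-1, &\tilde r^k&=g^ke-[g^ke-r^k]_+,\\
\hat a^k&=\rho(3\tilde r^k-e), &D_k&=\max_i\min\{\tilde r_i^k,1-\tilde r_i^k\},\\
\chi_k&=7V_k(a^k,\hat a^k)-1-24D_k,\qquad &\sigma_k&=\min\{\tau_k,\ 4+[\chi_k]_+\},\\
\tau_{k-1}&=Z(\sigma_k), &a^{k-1}&=\mathrm{mix}(a^k,\hat a^k;\sigma_k-7).
\end{aligned}\tag{14}$$

The gates in $\tilde r^k$ are the reading gates. Finally, put $o=S(a^0)$ and

$$c^k=3\,\mathrm{mix}\big(\min\{o,\rho(\sigma_k-1)e\},\ \hat a^k;\ \sigma_k-5\big)-e,\qquad P=-\sum_{k=1}^KB^k\sigma_k,\tag{15}$$

where $B^k$ is the $k$th power of a large number $B$. At $\tau=0$, all $\tau_k$ vanish and all $g^k$ equal $-1$. Thus (14) and (15) define a clocked circuit of polynomial size.

Level $k$ is intended to advance its input $a^k$ by $2^k$ steps, using level $k-1$ twice. Its schedule is as follows.

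| Interval for $\sigma_k$ | Action |
|---|---|
| $[0,1]$ | Run level $k-1$ forward. |
| $[1,2]$ | Copy its result into $r^k$. |
| $[2,3]$ | Open the reading gates. |
| $[5,6]$ | Let $r^k$ hold its own value. |
| $[6,7]$ | Run level $k-1$ backward. |
| $[7,8]$ | Give level $k-1$ the stored state as input. |
| $[8,9]$ | Run level $k-1$ forward again. |

The clock $\sigma_k$ cannot pass $4$ unless $V_k$ accepts the stored state. We call level $k$ *engaged* if $\tau_k\ge3$ and $\chi_k\ge-\eta$.

**LEMMA 4.1.** *For a sufficiently large effective $B$, the following holds. Let $r$ be stationary at time $\tau$, let $G$ be any gradient there, and write its $k$th block as $G^k=r^k-c^k+H^k$.*

(i) *If level $k$ is not engaged, then $\sigma_k\le4$ and $H^k=0$.*

(ii) *If level $k$ is engaged, then $\hat a^k$ is Boolean and $V_k(a^k,\hat a^k)>0$. Moreover, $H^k_i\ge0$ if $\hat a^k_i=0$, $H^k_i\le0$ if $\hat a^k_i=1$, and $H^k_i=0$ if $r^k_i>1+\eta$.*

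*Proof.* If $r_i^k>1+\eta$, its reading gate has slope zero, so $H_i^k=0$. Since $-e\le c\le2e$, stationarity gives $r\le3e$.

Let $\partial$ denote differentiation with respect to $r^k$, using the chosen slopes. The wires $a^k$, $\tau_k$, and $g^k$ have derivative zero, as do all wires in (14) at higher levels. The wires $c$ and $P$ depend on $r^k$ only through $\sigma_k$ and the two occurrences of $\hat a^k$ in $\mathrm{mix}$.

(i) If $\tau_k<3$ or $\chi_k<-\eta$, then $\sigma_k\le4$ and $\partial\sigma_k=0$. In both occurrences of $\mathrm{mix}$, the gates involving $\hat a^k$ have slope zero. Hence $H^k=0$.

(ii) Here $g^k=1$, so $\tilde r^k\in[0,1]^l$ and $D_k\ge0$. The inequality $\chi_k\ge-\eta$ gives $V_k>0$ and $D_k<0.26$. Each component of $\tilde r^k$ is therefore below $0.26$ or above $0.74$. It follows that $\hat a^k$ is Boolean and $\partial\hat a^k=0$. Thus $\partial\sigma_k=-24\theta\,\partial D_k$ for some $\theta\in[0,1]$. The $i$th component of $\partial D_k$ is nonnegative when $\hat a_i^k=0$ and nonpositive when $\hat a_i^k=1$.

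The chain rule gives $H^k=(-B^k+\delta)\,\partial\sigma_k$. Here $\delta$ is the derivative, with respect to the wire $\sigma_k$, of

$$\tfrac12\|r-c\|^2-\sum_{j<k}B^j\sigma_j.$$

Since $r-c$ is bounded, $|\delta|\le CB^{k-1}$ for an effective $C$ independent of $B$. For $B>C$, the vector $H^k$ is a nonnegative multiple of $\partial D_k$. $\square$

One case will be used repeatedly. If $\tau_k=0$, then for every $j\le k$ we have $\tau_j=0$, $g^j=-1$, and $G^j=r^j+e$. Hence, at a stationary point,

$$\tau_k=0\quad\Longrightarrow\quad r^1,\dots,r^k\le\eta e,\ \text{ and these registers are shielded}.\tag{16}$$

We now define the intended trajectory. Let $\gamma_0$ be the empty vector. For $a=\omega_i$ with $i\le2^K-2^k$, put $a^+=\omega_{i+2^{k-1}}$ and

$$\gamma_k(a,\tau)=\Big(\gamma_{k-1}(a',Z(\tau)),\ [3\rho(\tau-1)a^+-e]_+\Big),\tag{17}$$

where $a'=a$ for $\tau\le7$ and $a'=a^+$ for $\tau>7$. By induction, $\gamma_k(a,0)=0$. Since $Z$ vanishes on $[7,8]$, each $\gamma_k(a,\cdot)$ is continuous. Write $\gamma(\tau)=\gamma_K(\omega_0,\tau)$. The first block of $\gamma(9)$ is $2\omega_T$.

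**LEMMA 4.2.** *Let $r$ be stationary at time $\tau$. Suppose that the computation is verified, or that $\|r-\gamma(\tau)\|_\infty\le1/25$. Then $\|r-\gamma(\tau)\|_\infty\le\eta$ and $r$ is regular. If $\tau=9$, then $o=\omega_{2^K}$.*

*Proof.* Keep the stationary point fixed. We prove the following claim by induction on $k$.

*Claim.* Suppose that $a^k=\omega_i$ with $i\le2^K-2^k$. Suppose also that the computation is verified, or that $(r^1,\dots,r^k)$ is within $1/25$ of $\gamma_k(a^k,\tau_k)$ in the maximum norm. Then this distance is at most $\eta$, and each of these registers is shielded or pinned. If $\tau_k=9$, then $o=\omega_{i+2^k}$.

For $k=0$, the claim is the definition $o=S(a^0)$. Let $k\ge1$, and put

$$a^+=\omega_{i+2^{k-1}},\qquad\bar c=3\rho(\tau_k-1)a^+-e.$$

We first observe that

$$\|r^k-[\bar c]_+\|_\infty\le1/25\quad\Longrightarrow\quad\sigma_k=\tau_k,\ \text{ and }\hat a^k=a^+\text{ if }\tau_k\ge3.\tag{18}$$

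For $\tau_k<3$ this is immediate. For $\tau_k\ge3$, we have $[\bar c]_+=2a^+$ and $g^k=1$. Hence $\hat a^k=a^+$, $D_k\le1/25$, and $\chi_k>5$, which proves (18).

Under either hypothesis of the claim, $\hat a^k=a^+$ whenever level $k$ is engaged. In the verified case this follows from Lemma 4.1(ii), and in the other case from (18).

Next we show that $c^k=\bar c$. Since $\sigma_k\ne\tau_k$ is possible only when both are at least $4$, we have $\rho(\sigma_k-1)=\rho(\tau_k-1)$.

*Case 1: $\sigma_k\le1$.* Both $c^k$ and $\bar c$ equal $-e$.

*Case 2: $1<\sigma_k\le6$.* Then $a^{k-1}=a^k$ and $\tau_{k-1}=9$. The induction hypothesis applies; in the unverified case, its distance assumption follows from (17) and (18). Thus $o=a^+$. If $\sigma_k\le5$, formula (15) gives $c^k=\bar c$. If $\sigma_k>5$, the level is engaged and both arguments of $\mathrm{mix}$ equal $a^+$, with the same conclusion.

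*Case 3: $\sigma_k>6$.* The level is engaged, and $c^k=3\hat a^k-e=\bar c$.

We can now locate $r^k$. If the level is not engaged, then $G^k=r^k-\bar c$, and stationarity says that $\|r^k-[\bar c]_+\|_\infty\le\eta$.

If the level is engaged, then $\bar c=3a^+-e$. For a component $j$ with $a^+_j=0$, every gradient has $G_j^k\ge1$, so $r_j^k\le\eta$. For a component with $a^+_j=1$, the inequality $r_j^k\le1+\eta$ would give $G_j^k\le\eta-1$, contrary to stationarity. Hence $H_j^k=0$ and $|r_j^k-2|\le\eta$.

In both situations $\|r^k-[\bar c]_+\|_\infty\le\eta$, so the conclusion of (18) holds.

If $\tau_k\le2$, then $g^k=-1$ and the whole block is shielded. If $\tau_k>2$, the components with $a_j^+=1$ are shielded, and those with $a_j^+=0$ are pinned.

It remains to treat the lower levels. We have $\tau_{k-1}=Z(\tau_k)$. If $\tau_k\le7$, then $a^{k-1}=a^k$, and if $\tau_k\ge8$, then $a^{k-1}=a^+$. In these two cases we apply the induction hypothesis. If $7<\tau_k<8$, we apply (16) to level $k-1$. Finally, $\tau_k=9$ gives $\tau_{k-1}=9$ and $a^{k-1}=a^+$, so $o=\omega_{i+2^k}$.

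This proves the claim. The lemma is the case $k=K$. $\square$

*Proof of Theorem 4.1.* Apply Theorem 3.1 to the circuit (14)–(15), and then apply Theorem 3.2. Let $\Gamma$ consist of the points of the band for which

$$t\ge9,\qquad\text{or}\qquad t\le9\ \text{ and }\ \|r-\gamma(9-t)\|_\infty\le1/25.\tag{19}$$

This set is closed in the band. At every point of the band with $t\le9$, the vector $r$ is stationary at time $9-t$. By Lemma 4.2, the distance in (19) takes no value in $(\eta,1/25]$. By (16), it is at most $\eta$ when $t=9$. Hence $\Gamma$ is also open in the band.

Lemma 4.2, Theorem 3.1(ii), and Theorem 3.2(iii) show that every point of $\Gamma$ is stable. By Theorem 3.2(i), $\Gamma$ contains every point of the band with $E\ge19$. Lemma 2.2(i) now proves (i) and gives a limit $x^*=(v^*,0,0)$.

The registers of $x^*$ are within $\eta$ of $\gamma(9)$. They are stationary by Theorem 3.1(i), and hence regular by Lemma 4.2. Take $J$ from Theorem 3.1(ii). The vector $f(x^*)$ is positive on $J$ and on the indices of $(u,t)$. The principal submatrix of $M$ on the remaining indices is positive definite. By the second-order sufficient condition, $x^*$ is a strict local minimizer. This proves (ii).

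If the computation is verified, Lemma 4.2 shows that $\Gamma$ is the whole band. It also shows that the registers of every solution are regular, so every solution is a strict local minimizer. By Lemma 2.2(ii), every solution equals $x^*$. $\square$

### 4.2. Existence and endpoint of a path

**THEOREM 4.2.** *For LCPs with rational data and a symmetric strictly copositive matrix, the following problems are PSPACE-hard.*

(i) *Given that there is exactly one interior-point path, and that it is analytic and consists of stable points, decide whether its limit has $x_1^*\le0.01$ or $x_1^*\ge1.99$.*

(ii) *Decide whether an interior-point path exists.*

*Proof.* Take a deterministic polynomial-space machine that always halts, together with an input. Let $S$ be its transition function on configurations and $\omega_0$ its initial configuration. Arrange that halting configurations are fixed by $S$ and that their first bit records the answer $\alpha\in\{0,1\}$. For a polynomially bounded $K$, the machine halts within $T=2^K-1$ steps. Set $V_k\equiv1$. Theorem 4.1 proves (i).

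For (ii), we add a register that is forced to jump if $\alpha=1$. Take $L=10$, and use $\tau_K=\min\{\tau,9\}$ in (14). Add a scalar register $r_0$, with

$$\tilde r_0=g^K-[g^K-r_0]_+,\qquad c_0=3\min\{o_1,\rho(\tau-9)\}-1,$$

and add $-10[\tilde r_0-1/2]_+$ to $P$.

The new register affects none of the wires in (14) and none of the targets $c^k$. The new term of $P$ is independent of the old registers. At stationary points $r_0\le3$, so the additional residual $r_0-c_0$ is bounded. After enlarging $B$, Lemmas 4.1 and 4.2 therefore hold for the old registers, with $\min\{\tau,9\}$ in place of $\tau$.

Construct the LCP as before, and write $\tau=10-t$ when $t\le10$. Let $\Gamma$ consist of the points of the band at which $t\ge10$, or at which the old registers are within $1/25$ of $\gamma(\min\{\tau,9\})$. As before, $\Gamma$ is open and closed and contains all points with large $\varepsilon$. At its points with $t\le10$,

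$$c_0=3\alpha\rho(\tau-9)-1.$$

Let $\Gamma'$ be the part of $\Gamma$ on which $t\ge10$ or $r_0\le1/25$. If $c_0=-1$ and $r_0\le1/25$, every gradient has $G_0=r_0+1$. In that case $r_0\le\eta$ and the register is pinned. At $\tau=0$, we always have $r_0\le\eta$.

*Case 1: $\alpha=0$.* Then $c_0=-1$ at all points of $\Gamma$ with $t\le10$. The set $\Gamma'$ is open and closed and consists of stable points. Lemma 2.2(i) gives an interior-point path.

*Case 2: $\alpha=1$.* Suppose that an interior-point path exists. It lies in $\Gamma$. For $\varepsilon\ge12$ we have $E\ge3$, so $t\ge1$, and $c_0=-1$ whenever $t\le10$. By connectedness, this part of the path lies in $\Gamma'$. At $\varepsilon=12$ we have $t\le3$, and hence $r_0\le\eta$.

For $\varepsilon\le12$ we have $\tau\ge7$ and $g^K=1$. At $r_0=3/4$, every gradient has $G_0=3/4-c_0-10<-\eta$, so no stationary point has this value of $r_0$. By continuity, $r_0<3/4$ on the rest of the path. But $c_0\to2$ as $\varepsilon\to0$. Eventually every gradient has $G_0\le r_0-c_0<-\eta$, contrary to stationarity.

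Thus a path exists exactly when $\alpha=0$. Since PSPACE is closed under complementation, (ii) follows. $\square$

In particular, unless $\mathrm{NP}=\mathrm{PSPACE}$, no necessary and sufficient condition for the existence of an interior-point path admits certificates of polynomial size that can be checked in polynomial time.

### 4.3. Problems with a central path

The bands in Theorem 4.2 may have additional components. To obtain a single-valued band, we start from the following promise problem.

**DEFINITION 4.2.** An instance of *Unique Line* consists of Boolean circuits for a membership test, a successor map $\Sigma$, and a potential $h$ with values in $\{0,\dots,2^K-1\}$. It is promised that the strings passing the test are exactly $\xi_0=0,\xi_1,\dots,\xi_e$, where

$$\Sigma(\xi_j)=\xi_{j+1}\ \ (j<e),\qquad\Sigma(\xi_e)=\xi_e,\qquad0=h(\xi_0)<\dots<h(\xi_e).$$

The task is to find the last string $\xi_e$.

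An instance of Unique End of Potential Line [9] without violations gives such an instance. Indeed, a string is then on the line exactly when it differs from its successor or its predecessor, and the last string can be recognized and made a fixed point. An instance of Sink of Verifiable Line [1, 5] also gives one, with the position on the line as the potential.

**THEOREM 4.3.** *Unique Line reduces in polynomial time to solving LCPs that have all of the following properties: $M$ is symmetric and strictly copositive; the solution is unique; and the central path exists, is analytic, and consists of stable points. It suffices to find the solution to within $1/2$ in each component.*

*Proof.* Use states $(\xi,i)$, where $i$ is a counter of $K+1$ bits, and start at $(\xi_0,0)$. Let $S$ increase $i$ by one, and let it replace $\xi$ by $\Sigma(\xi)$ if $h(\Sigma(\xi))\le i+1$. For $i\le2^K$, we then have $\omega_i=(\xi_j,i)$, where $j$ is the largest index with $h(\xi_j)\le i$.

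Thus $(\xi,i)=\omega_i$ exactly when $\xi$ passes the membership test, $h(\xi)\le i$, and either $\Sigma(\xi)=\xi$ or $h(\Sigma(\xi))>i$. Let $V_k$ apply this test to its second argument and check that the second counter exceeds the first by $2^{k-1}$. This is a verified computation, and $\omega_T=(\xi_e,T)$. The assertion follows from Theorem 4.1. $\square$

For these instances, the quadratic program has one KKT point, and every barrier function has one critical point, its global minimizer. Nevertheless, a polynomial algorithm for them would solve all P-matrix LCPs in polynomial time, by the promise-preserving reductions of [9]. It would also solve Sink of Verifiable Line, which is impossible in polynomial time if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [5].

### 4.4. Wide neighborhoods

Path-following algorithms do not stay exactly on the band. For $\Omega\ge1$, define

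$$\mathcal N(\Omega)=\Big\{x>0:\ f(x)>0,\ \max_ix_if_i(x)\le\Omega\min_ix_if_i(x)\Big\}.$$

The usual wide neighborhood, defined by $x_if_i(x)\ge\delta\,x^Tf(x)/n$, is contained in $\mathcal N(n/\delta)$. The cancellation (12) uses equality of the complementarity products, so it is not available on these sets. If one row and column may be nonsymmetric, no cancellation is needed.

**THEOREM 4.4.** *From a computation and a rational $\Omega\ge1$, one can construct in polynomial time a strictly copositive LCP whose matrix is symmetric after deletion of its last row and column. Its order $n$ is independent of $\Omega$, and it has an interior-point path.*

*Every continuous curve in $\mathcal N(\Omega)$ that starts where $x^Tf(x)\ge90n\Omega$ and ends where $x^Tf(x)\le9^{-K}$ ends at a point whose first $l$ components are within $1/100$ of those of $2\omega_T$. In particular, computing the endpoint of any such curve is PSPACE-hard.*

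*Proof.* Take $(A,b,d,\zeta)$ from Theorem 3.1 for the circuit (14)–(15). Put $R=\Omega/\zeta^2$, $x=(v,t)$, and

$$M=\begin{pmatrix}RA&Rd\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}Rb\\1\end{pmatrix}.$$

This matrix is strictly copositive. On $\mathcal N(\Omega)$, we have $m>0$ and $Rv_im_i\le\Omega t(t+1)$, so $v$ is a $\zeta$-solution at $t$. As in the proof of Theorem 4.1, condition (19) defines an open and closed subset of $\mathcal N(\Omega)$.

At the start of the curve, $t(t+1)\ge x^Tf(x)/(n\Omega)\ge90$, so $t\ge9$. The whole curve therefore satisfies (19). At its end, $t\le9^{-K}$. Since $Z(9-t)=9-9t$ for $0\le t\le1$, all the times used at levels $1,\dots,K$ in (17) are then at least $8$. The first block of $\gamma(9-t)$ is consequently $2\omega_T$, and Lemma 4.2 gives the stated estimate. The computation used for Theorem 4.2(i) gives PSPACE-hardness.

Finally, on the band $t=E$, and $v$ is a critical point of

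$$R\big(Q(v)+E\,d^Tv\big)-\varepsilon\sum_i\log v_i.$$

Its Hessian is $R(A+\mathrm{diag}(m_i/v_i))$, which is positive definite wherever (19) holds. The gradient flow and covering arguments in the proof of Lemma 2.2(i), applied to this function of $v$, give an interior-point path. $\square$

## 5. Conclusions

For strictly copositive matrices, the theory of [19] guarantees a nonempty interior band with bounded slices. We have shown that, even for symmetric matrices, it is PSPACE-hard to decide whether this band contains a path or to find where a smooth path ends. Even the existence of the central path does not make the LCP polynomially solvable, unless the promise version of Unique End of Potential Line is polynomially solvable. Under these complexity assumptions, an efficient interior-point theory beyond monotonicity needs more than existence, uniqueness, and smoothness of the path. A quantitative hypothesis such as a bounded handicap is one example.

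The results have three limitations. First, the constructions use numbers of polynomial length but very different magnitudes, so they do not establish hardness for data written in unary. Second, the PSPACE-hardness results for symmetric matrices concern the exact band; the neighborhood result uses one nonsymmetric row and column. Third, our matrices need not be $P_0$, so no hardness result for P-matrix or sufficient LCPs follows.
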